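# Learning Autoregressive Noise Beneath a Low-Rank Trend: Sharp Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series are routinely analyzed by removing a deterministic component and fitting an autoregressive (AR) model to what remains. Alomar, Dahleh, Mann and Shah proved that this is consistent when the Page matrices of the deterministic component have rank at most $G$. We determine how large $G$ can be before the AR fit must suffer. For $T$ observations with Gaussian AR noise, the minimax squared error of the AR coefficients is $1/T+G^3/T^2$, up to logarithms. A polynomial-time algorithm attains $1/T+G^2/T^{3/2}$, and under the planted clique hypothesis no polynomial-time algorithm improves on this by a power of $T$. The parametric rate therefore survives up to $G\approx T^{1/3}$, but in polynomial time only up to $G\approx T^{1/4}$. Below the second threshold, a nearly linear-time two-stage procedure matches an oracle that knows the deterministic component. Its first stage recovers that component at the minimax rate $G^2/T$. No balanced-spectra condition is needed. The upper bounds rest on an inverse theorem: at every scale, a signal of Page rank $G$ consists of about $G$ time intervals and about $G$ frequency bands.

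## 1 Introduction

**Background.** A Page matrix is formed by cutting a time series into segments of equal length and using the segments as columns. A line of work models trend and seasonality by requiring these matrices to have low rank [1–4]. Within it, SAMoSSA [1] gave finite-sample guarantees for the familiar two-stage practice of detrending and then fitting an AR model. For one series, and under a balanced-spectra condition, it bounds the squared errors of both stages by about $G/\sqrt T$. An analyst who knew the trend would have AR error $1/T$.

This leaves three questions. (i) How accurately can the deterministic component be removed? (ii) For which $G$ can the AR model be learned at the oracle's rate? (iii) Can a different method succeed where the two-stage approach stops working? We answer all three.

**Setup.** We observe $y(t)=f(t)+x(t)$ for $t\in[T]$. Here $f$ is deterministic, and $x$ is a stationary process with
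$$x(t)=\sum_{i=1}^p\alpha_i\,x(t-i)+\eta(t).$$

**Goal.** We seek the best possible errors for estimating $f$ and $\alpha$, as functions of $T$ and $G$, with and without a polynomial bound on running time.

**Contributions.** The table lists squared errors for $\alpha$ when $G\lesssim\sqrt T$, ignoring logarithms.

| Method | Squared error | Order $1/T$ up to |
|---|---|---|
| Bound of [1], one series | $G/\sqrt T$ | never |
| Two-stage, nearly linear time | $1/T+G^4/T^2$ | $G\approx T^{1/4}$ |
| Best in polynomial time, assuming planted clique | $1/T+G^2/T^{3/2}$ | $G\approx T^{1/4}$ |
| Minimax | $1/T+G^3/T^2$ | $G\approx T^{1/3}$ |

*(a) The structure of the model.* Earlier work gives examples of signals with low-rank Page matrices. Theorem 2.1 goes in the reverse direction. It is stable under perturbation, and its dependence on $G$ is optimal.

*(b) Optimal decomposition.* Theorem 4.1 estimates $f$ at the minimax rate $\tilde\Theta(G^2/T)$ without knowing $G$. For one series this is the square of the previous rate.

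*(c) The statistical threshold.* Theorem 4.2 gives the minimax rate for $\alpha$.

*(d) The computational threshold.* Theorem 4.3 gives the optimal polynomial-time rate. In particular, no efficient method has a polynomially wider parametric range than the two-stage procedure, although an inefficient one does.

**Related Work.**

*Page matrices and recurrences.* The bounds of [1, 2] for $N\le T$ series scale as $1/\sqrt{NT}$. A single linear recurrence of order $G$ in white noise can be denoised at rate $\tilde O(G/T)$ [5]. Our results show that the Page model is strictly harder. We use the diagonal-averaging filter of singular spectrum analysis [6]; the spectral properties we need appear in [5, Proposition 2.1]. Our averaging over prime window lengths follows the idea of Gallagher's larger sieve [7]. Passing from many local dependencies to a global rank bound through a Gram matrix is in the spirit of [8].

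*Estimating AR parameters.* Oracle efficiency of residual-based fits is classical for known regressors [9] and for smooth trends [10]. Our problem is closer to estimating a null distribution under one-sided contamination [11], and our statistical lower bound uses moment matching as that work does. Our trimming algorithm is related to edge-density estimation with corrupted vertices [12].

*Computational lower bounds.* Reductions from planted clique to Gaussian submatrix problems go back to [13]; see [14] for a mean-corrected version. We borrow three further ideas: sampling from signed kernels [15], amplifying inverse-polynomial success [16], and using a noise operator to isolate the high-degree part of a distinguisher [17].

## 2 Model

Throughout, $T$ is sufficiently large and $m=\lceil20\log_2T\rceil$. Sequences on $[T]$ are extended by zero. We write $e(\omega)=e^{2\pi i\omega}$ and $\tilde f(\omega)=\sum_tf(t)e(-t\omega)$. The constants $C,c>0$ are absolute in Theorems 2.1 and 4.1. Elsewhere they may depend on $p$ and on $\lambda_\star$, defined below.

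**Deterministic Non-Stationary Component.**

**Definition 2.1 (Page rank).** Let $Z_L(f)$ be the $L\times\lceil T/L\rceil$ matrix with entries $f(i+(j-1)L)$. The *Page rank* of $f$ is $\max_L\operatorname{rank}Z_L(f)$. For $G\ge1$, put
$$\delta_G(f)^2=\frac1T\max_L\ \min_{\operatorname{rank}M\le G}\|Z_L(f)-M\|_F^2 .$$
Let $\mathcal F_G$ be the set of $f\in\mathbb R^T$ with Page rank at most $G$ and $\|f\|_\infty\le T$.

A series satisfying the temporal assumption of [1, Assumption 2.2] with parameter $G$ has Page rank at most $G+1$. The extra one comes from the padded last column.

**Stochastic Stationary Component.** Fix $p\ge1$ and $\lambda_\star\in(0,1)$. Let $\Theta$ be the set of $\theta=(\alpha,\sigma^2)$ such that $\sigma^2\in[1,2]$ and every root of $z^p-\sum_i\alpha_iz^{p-i}$ has modulus at most $\lambda_\star$.

**Assumption 2.1.** The process $x$ is stationary AR($p$) with parameter $\theta\in\Theta$ and independent $N(0,\sigma^2)$ innovations.

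Write $\gamma_\theta$ for its autocovariance, $s_\theta=\tilde\gamma_\theta$ for its spectral density, and $\Sigma_\theta$ for its covariance matrix. Uniformly on $\Theta$, $\gamma_\theta$ decays exponentially and $c\le s_\theta\le C$. The formula for $s_\theta$ and the Yule–Walker equations give
$$\|s_\theta-s_{\theta'}\|_\infty\le C\|\theta-\theta'\|,\qquad \|\theta-\theta'\|\le C\max_{0\le h\le p}|\gamma_\theta(h)-\gamma_{\theta'}(h)|.\tag{1}$$

**Model Implications.** The model contains bursts and change points as well as oscillations.

**Proposition 2.1.** (a) If $f$ is supported on $[G^2]$, or on at most $G/2$ intervals of length at most $G$, then its Page rank is at most $G$.

(b) Suppose $f$ is supported on $J$ disjoint intervals, and on each it is a combination of sinusoids with frequencies from one set of size $d$. Then its Page rank is at most $2J+2d$.

*Proof.* In (a), $Z_L(f)$ has at most $G$ rows if $L\le G$, and at most $G$ nonzero columns otherwise. In (b), at most $2J$ columns straddle an endpoint of an interval. The other columns lie in a common space of dimension at most $2d$. ∎

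Our first theorem says that, at each scale, these two mechanisms account for the whole model.

**Theorem 2.1 (Inverse theorem).** Let $f\in\mathbb R^T$, $G\ge1$ and $W\in[T]$. There exist

- a union $A$ of at most $Cm^2G$ intervals of length at most $5m^2W$,
- a union $B\subset\mathbb R/\mathbb Z$ of at most $Cm^2G$ arcs $[j/W,(j+1)/W]$, and
- a sequence $g$ with $|\tilde g|\le|\tilde f|$ everywhere and $|\tilde g|\le2^{-m}|\tilde f|$ outside $B$,

such that
$$\sum_{t\notin A}|f(t)-g(t)|^2\le C\big(T\delta_G(f)^2+2^{-m}\|f\|^2\big).\tag{2}$$

The proof is in Appendix A.

## 3 Algorithm

**Univariate Case.**

*Decomposition.* Pad $y$ with zeros so that $T$ is a power of two; this affects only constants below. A *tile* is a pair $(I,\Omega)$, where $I$ is a dyadic subinterval of $[T]$ and $\Omega$ is a dyadic subinterval of $\{0,\dots,|I|-1\}$. Its space consists of the complex signals supported on $I$ whose unitary discrete Fourier transform (DFT) on $I$ vanishes off $\Omega$ and, on $\Omega$, is a polynomial of degree less than $m$ in $z_\xi=e(-\xi/|I|)$.

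A *tiling* $\mathcal M$ is a dyadic partition of $[T]$, together with a dyadic partition of the frequencies of each part. Its $|\mathcal M|$ tile spaces are orthogonal. Let $V_{\mathcal M}$ be their sum and $P_{\mathcal M}$ the projection onto it. Given a sub-gaussian variance proxy $\sigma_x^2$ for the noise vector, put $\lambda=C_0m\sigma_x^2$, with $C_0$ a large absolute constant. Compute
$$\widehat{\mathcal M}\in\arg\min_{\mathcal M}\ \|y-P_{\mathcal M}y\|^2+\lambda|\mathcal M|,\qquad \hat f=\operatorname{Re}P_{\widehat{\mathcal M}}\,y.$$
Up to the constant $\|y\|^2$, the objective is a sum over tiles. Dynamic programming on the dyadic trees, as in [18], minimizes it in $O(T\log^4T)$ operations.

*Two-stage identification.* Let $\hat\alpha^{\rm two}$ be the ordinary least squares (OLS) AR($p$) fit to $y-\hat f$.

*Identification by trimming.* For larger $G$ it is better to discard parts of the spectrogram. Let $n=\lfloor\sqrt T\rfloor$ and $K=\lceil C_0m^4G\rceil$. Let $w_0$ be the $m$-fold convolution of the uniform distribution on $\{0,\dots,\lfloor n/m\rfloor-1\}$, and put $w=w_0/\|w_0\|$. Define
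$$y_{ij}=\sum_{t=0}^{n-1}w(t)\,y(in+t+1)\,e(-jt/n),\qquad 0\le i,j<n.$$
For a set $D$ of cells $(i,j)$, the *fit on $D$* is a point $\hat\theta$ of a fixed $1/T$-net of $\Theta$ that minimizes
$$\max_{0\le h\le p}\Big|\sum_{(i,j)\in D}\cos(2\pi hj/n)\big(|y_{ij}|^2-s_{\hat\theta}(j/n)\big)\Big|.$$
Start with $D$ equal to the whole grid, and repeat the following $m$ times.

1. Compute the fit on $D$ and the residuals $|y_{ij}|^2-s_{\hat\theta}(j/n)$.
2. Delete the $K$ rows and the $K$ columns of $D$ with the largest residual sums.

Let $\hat\alpha^{\rm trim}$ be the AR coefficients of the fit on the final $D$. For fixed $p$ the running time is polynomial.

**Multivariate Case.** In the model of [1], each of $N$ series is a combination of $R$ fundamental series, so it has Page rank at most $R(G+1)$. We treat the series separately. All upper bounds below then hold with $R(G+1)$ in place of $G$, under any dependence between the noise processes.

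## 4 Results

We study two quantities.

**1. Estimation error of the non-stationary component.** This is $\mathsf{EstErr}=T^{-1}\|\hat f-f\|^2$.

**2. Identification error.** An estimator *has error $r$* if $\mathbb P(\|\hat\alpha-\alpha\|^2\le r)\ge0.9$ for every $f\in\mathcal F_G$ and every $x$ satisfying Assumption 2.1. Let $\mathsf{IdErr}(T,G)$ be the infimum of $r$ over all estimators.

The computational lower bound, and nothing else, uses the following standard hypothesis. As is customary in reductions to Gaussian problems, elementary operations on reals and draws of Gaussian or uniform variables have unit cost.

**Assumption 4.1 (Planted clique).** For every $\chi\in(0,1/2)$, no randomized polynomial-time test distinguishes, with both error probabilities tending to zero, a uniformly random graph on $v$ vertices from such a graph with a clique planted on $\lceil v^{1/2-\chi}\rceil$ random vertices.

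### 4.1 Main Results

#### 4.1.1 Estimation Error of the Non-Stationary Component

**Theorem 4.1.** Suppose that $\mathbb Ee^{\langle u,x\rangle}\le e^{\sigma_x^2\|u\|^2/2}$ for all $u\in\mathbb R^T$, and that $\|f\|_\infty\le\sigma_xT$. With probability at least $1-T^{-10}$,
$$\mathsf{EstErr}\le C\min_{G\ge1}\Big(m\,\delta_G(f)^2+\sigma_x^2\,\frac{m^9G^2}{T}\Big).$$
Conversely, suppose $x\sim N(0,\sigma_x^2I)$ and $G\le\sqrt T$. Then every estimator has $\mathbb E\,\mathsf{EstErr}\ge c\sigma_x^2G^2/T$ for some such $f$ of Page rank at most $G$.

The noise condition holds for the sub-gaussian AR processes of [1], by [1, Lemma A.1]. Under Assumption 2.1 we take $\sigma_x^2=\sup_\Theta\|s_\theta\|_\infty$.

**Corollary 4.1 (Two-stage identification).** Let Assumption 2.1 hold, with $f\in\mathcal F_G$ and $G\le c\sqrt T/m^5$. Let $\bar\alpha$ be the OLS fit to the unobserved process $x$. With probability at least $1-CT^{-10}$,
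$$\|\hat\alpha^{\rm two}-\bar\alpha\|\le Cm^9G^2/T.$$

Thus $\sqrt T(\hat\alpha^{\rm two}-\alpha)$ has the same limiting distribution as the oracle whenever $G\le T^{1/4}/m^5$. Both results are proved in Appendix B.

#### 4.1.2 Identification of AR Processes

**Theorem 4.2 (Statistical threshold).** For $1\le G\le c\sqrt T/m^5$,
$$c\Big(\frac1T+\frac{G^3}{m^4T^2}\Big)\le\mathsf{IdErr}(T,G)\le C\Big(\frac1T+\frac{m^{13}G^3}{T^2}\Big).$$

To see where the exponent comes from, ignore logarithms. The model is covered by $e^G$ subspaces of dimension $G^2$. The expected noise energy in a subspace can be corrected for. What remains is its largest fluctuation over the family, which is $\sqrt{G^2\cdot G}$. The proof is in Appendix C.

#### 4.1.3 Identification in Polynomial Time

**Theorem 4.3 (Computational threshold).** (a) For $1\le G\le c\sqrt T/m^5$, the estimator $\hat\alpha^{\rm trim}$ has error
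$$C\Big(\frac{m^6}T+\frac{m^{16}G^2}{T^{3/2}}\Big).$$

(b) Let Assumption 4.1 hold. Fix $\beta\in(1/4,1/2)$ and $\zeta>0$, and put $G=\lfloor T^\beta\rfloor$. No randomized polynomial-time estimator has error $G^2/T^{3/2+\zeta}$ for all large $T$.

For example, at $G=T^{1/3}$ the best squared error is $T^{-1+o(1)}$, while the best polynomial-time exponent is $-5/6$. For $N\le T$ series, the bound in (a) is also never worse, up to logarithms, than the bound $1/T+RG/\sqrt{NT}$ of [1]. The proofs are in Appendices D and E.

## 5 Discussion and Limitations

Low Page rank alone justifies detrending before an AR fit, up to rank about $T^{1/4}$. Between $T^{1/4}$ and $T^{1/3}$ the data still determine $\alpha$ at the parametric rate, but attaining it is as hard as planted clique.

The logarithmic factors are not optimized, and we report no experiments. The identification results assume Gaussian innovations and fixed $p$ and $\lambda_\star$. The estimators in Theorems 4.2 and 4.3 need an upper bound on $G$. The lower bounds use signals with change points, so they do not apply to a single recurrence or under balanced spectra. With balanced spectra and $RG\gg\sqrt{T/N}$, the pooled bound of [1] for estimating $f$ is smaller than ours. We do not treat forecasting.

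## A Proof of Theorem 2.1

### A.1 Key Lemma

**Lemma A.1.** Let $Y$ be a real matrix whose columns $Y_t$ are indexed by a subset of an integer interval of length $n\ge2$, and let $\Lambda\ge2$. Suppose that for each prime $L\in[\Lambda,2\Lambda]$ there is a matrix $Y^L$, with $\|Y-Y^L\|_F^2\le E$, whose columns in any one residue class modulo $L$ span at most $r$ dimensions. Then
$$\|Y\|_F^2\le2E+Cr\Big(\Lambda\max_t\|Y_t\|^2+\|Y\|_{\rm op}^2\log n\Big).$$

*Proof.* Let $Y_{(a)}$ be the submatrix of columns $t\equiv a\pmod L$. By Eckart–Young and Cauchy–Schwarz,
$$\|Y\|_F^2-E\le\sum_a\sum_{i\le r}\sigma_i(Y_{(a)})^2\le\Big(rL\sum_{t\equiv t'\ (\mathrm{mod}\ L)}\langle Y_t,Y_{t'}\rangle^2\Big)^{1/2}.$$
By Chebyshev's estimate there are at least $c\Lambda/\log\Lambda$ primes in $[\Lambda,2\Lambda]$. At most $\log n/\log\Lambda$ of them divide a given nonzero $t-t'$. So the average of the last sum over these primes is at most
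$$\sum_t\|Y_t\|^4+\frac{C\log n}\Lambda\|Y^\top Y\|_F^2\le\|Y\|_F^2\Big(\max_t\|Y_t\|^2+\frac{C\log n}\Lambda\|Y\|_{\rm op}^2\Big).$$
Choose a prime for which the sum is at most its average, and apply $\sqrt{uv}\le(u+v)/2$ with $u=\|Y\|_F^2$. ∎

### A.2 Halving the Energy

Write $\delta=\delta_G(f)$ and $K=\lceil C_1mG\rceil$, with $C_1$ large. A *block* is an interval $(jW,(j+1)W]$. Starting from $f_0=f$ and $A_0=\emptyset$, we construct for $k\le m$ a union of blocks $A_k$ and a sequence $f_k=\psi_k*f$. The filter $\psi_k$ will be supported on $[-kW,kW]$ and satisfy $0\le\tilde\psi_k\le1$. Put $E_k=\sum_{t\notin A_k}f_k(t)^2$.

Let $k<m$. Call a block outside $A_k$ *heavy* if $f_k$ has squared norm greater than $E_k/K$ on it. There are at most $K$ heavy blocks. Let $A_k'$ be their union with $A_k$.

Put $X_t=(f_k(t+i))_{0\le i<W}$. This vector vanishes unless $t\in[-mW,T+mW]$. Let $X$ be the matrix of the columns $X_t$ in this range for which $[t,t+W)$ misses $A_k'$. Then $\|X\|_F^2\le WE_k$. Let $\Pi$ project onto the top $\min(K,W)$ left singular vectors of $X$, and put $Y=(I-\Pi)X$. Each column meets at most two blocks, so
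$$\max_t\|Y_t\|^2\le2E_k/K,\qquad\|Y\|_{\rm op}^2\le WE_k/K.$$

We apply Lemma A.1 with $\Lambda=2mW$. For a prime $L\in[\Lambda,2\Lambda]$, let $f^L$ be the sequence read off a best rank-$G$ approximation of $Z_L(f)$. Form $Y^L$ from $f^L$ using the same $\psi_k$, the same $\Pi$ and the same column indices. Then $\|Y-Y^L\|_F^2\le WT\delta^2$.

Column $t$ of $Y^L$ is a fixed linear image of $f^L$ on $[t-kW,t+(k+1)W)$, an interval of length at most $L$. Within a residue class modulo $L$, it is therefore a fixed linear image of two consecutive Page columns of $f^L$. So we may take $r=2G$, and for $C_1$ large the lemma gives
$$\|Y\|_F^2\le2WT\delta^2+CmGWE_k/K\le W(2T\delta^2+E_k/2).\tag{3}$$

Define the filter $\phi_k(u)=W^{-1}\sum_{i-j=u}\Pi_{ij}$. With $v_\omega=(e(j\omega))_{0\le j<W}$,
$$\tilde\phi_k(\omega)=W^{-1}\|\Pi v_\omega\|^2\in[0,1],\qquad\int_0^1\tilde\phi_k=\frac{\operatorname{tr}\Pi}W\le\frac KW.$$
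Set $f_{k+1}=f_k-\phi_k*f_k$, so that
$$f_{k+1}(t)=\frac1W\sum_{i=0}^{W-1}\big((I-\Pi)X_{t-i}\big)_i .$$
Let $A_{k+1}$ consist of $A_k'$ and all adjacent blocks. If $t\notin A_{k+1}$, every nonzero $X_{t-i}$ in this sum is a column of $X$. Cauchy–Schwarz and (3) give $E_{k+1}\le\|Y\|_F^2/W\le2T\delta^2+E_k/2$. Hence
$$E_m\le4T\delta^2+2^{-m}\|f\|^2.$$

### A.3 Localizing the Spectrum

Put $\Phi=1-\prod_{k<m}(1-\tilde\phi_k)\in[0,1]$ and $S=\sum_{k<m}\tilde\phi_k\ge\Phi$. Let $B$ be the union of the arcs $[j/W,(j+1)/W]$ on which $\max S>1/16$. The function $S$ is a nonnegative trigonometric polynomial of degree less than $W$. By Bernstein's $L^1$ inequality, the sum of its maxima over all $W$ arcs is at most
$$W\int S+\int|S'|\le(1+2\pi)mK.$$
So $B$ has at most $Cm^2G$ arcs.

Let $P(u)=\mathbb P(\mathrm{Bin}(m,u)\ge m/2)$, a polynomial in $u$ of degree at most $m$. For $u\le1/16$ we have $P(u)\le2^mu^{m/2}\le2^{-m}$. Define $g$ by $\tilde g=P(\Phi)\tilde f$. It has the required spectral bounds.

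By Markov's inequality, the polynomial $q(u)=(1-P(u))/(1-u)$ takes values in $[0,2]$ on $[0,1]$. The transform of $f-g$ is $q(\Phi)\tilde f_m$. Thus $f-g$ is obtained from $f_m$ by a filter of operator norm at most $2$, supported on $[-m^2W,m^2W]$.

Let $A$ be the $m^2W$-neighborhood of $A_m$. Outside $A$, the values of $f-g$ depend only on $f_m$ outside $A_m$. Therefore $\sum_{t\notin A}|f-g|^2\le4E_m$. Finally, $A$ is a union of intervals of length at most $5m^2W$, one for each of the at most $mK$ heavy blocks. ∎

## B Proof of Theorem 4.1 and Corollary 4.1

### B.1 Deterministic Bound

**Lemma B.1.** For each $G$ there is a family of at most $\exp(Cm^4G)$ tilings, each with at most $Cm^8G^2$ tiles, such that for every $f$ some member $\mathcal M$ satisfies
$$\operatorname{dist}(f,V_{\mathcal M})^2\le Cm\big(T\delta_G(f)^2+2^{-m}\|f\|^2\big).$$

*Proof.* For each power of two $W\le T$, take $A_W$, $B_W$ and $g$ from Theorem 2.1. Let $g_W$ have transform $\tilde g\mathbf 1_{B_W}$. Then $\|g_W\|\le\|f\|$, and (2) holds for $g_W$ with a larger constant.

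*Time partition.* Starting from $[T]$, bisect $I$ whenever $|I|>1$ and $I$ meets $A_{|I|}$. At most $Cm^4G$ intervals of each length are bisected, so there are at most $Cm^5G$ parts. Singleton parts represent $f$ exactly. On any other part $I$, replace $f$ by $g_{|I|}$. Summing (2) over $W$ bounds the error of this replacement as required.

*Frequency partition.* Fix a part $I=t_0+\{0,\dots,W-1\}$ with $W>1$. Bisect $\Omega$ whenever $|\Omega|>1$ and its first element $\xi_0$ satisfies $\operatorname{dist}(\xi_0/W,B_W)<4|\Omega|/W$. Each arc of $B_W$ causes at most ten bisections of each size, so there are at most $Cm^3G$ parts.

The DFT of $g_W$ on $I$ is
$$W^{-1/2}\int_{B_W}\tilde g_W(\omega)\,e(t_0\omega)\,\frac{1-e(W\omega)}{1-e(\omega)z_\xi}\,d\omega.$$
On a part $\Omega$ that is not a singleton, for $\xi\in\Omega$ and $\omega\in B_W$,
$$|1-e(\omega)z_{\xi_0}|\ge16|\Omega|/W\ge2|z_\xi-z_{\xi_0}|.$$
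Expand $1/(1-e(\omega)z_\xi)$ as a geometric series in $z_\xi-z_{\xi_0}$ and keep $m$ terms. This changes each DFT coefficient by at most $\sqrt W2^{-m}\|f\|$. The total squared error is at most $T^24^{-m}\|f\|^2\le2^{-m}\|f\|^2$.

The tiling is determined by the sets $A_W\cap[T]$ and $B_W$. These are described by $Cm^3G$ integers in $[0,T]$, which bounds the size of the family. ∎

### B.2 High Probability Bound

We use the standard penalized least squares argument. Fix the minimizing $G$. Let $\mathcal M^*$ be the tiling from Lemma B.1, and put $v=P_{\mathcal M^*}f$ and $\hat v=P_{\widehat{\mathcal M}}y$.

A tiling with $s$ tiles is a binary tree with $s$ leaves whose splits are labeled "time" or "frequency". There are at most $8^s$ of these. The space $V_{\mathcal M}+V_{\mathcal M^*}$ has real dimension at most $2m(|\mathcal M|+|\mathcal M^*|)$. Apply Lemma F.1(a) with $u=3|\mathcal M|+m$ and take a union bound. With probability at least $1-T^{-10}$,
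$$\|P_{V_{\mathcal M}+V_{\mathcal M^*}}x\|^2\le\tfrac18\lambda\big(|\mathcal M|+|\mathcal M^*|\big)\quad\text{for all }\mathcal M.\tag{4}$$
Optimality of $\widehat{\mathcal M}$ gives
$$\|f-\hat v\|^2+\lambda|\widehat{\mathcal M}|\le\|f-v\|^2+\lambda|\mathcal M^*|+2\operatorname{Re}\langle x,\hat v-v\rangle.$$
By (4), the last term is at most $\frac\lambda2(|\widehat{\mathcal M}|+|\mathcal M^*|)+\frac14\|\hat v-v\|^2$. Since $\|\hat v-v\|^2\le2\|f-\hat v\|^2+2\|f-v\|^2$,
$$\|f-\hat v\|^2+\lambda|\widehat{\mathcal M}|\le3\|f-v\|^2+3\lambda|\mathcal M^*|.\tag{5}$$
Lemma B.1 and $2^{-m}\|f\|^2\le\sigma_x^2$ give the upper bound.

For the lower bound, let $f$ have independent uniform values $\pm\sigma_x$ on $[G^2]$ and vanish elsewhere. Proposition 2.1(a) applies, and each of these coordinates has Bayes risk at least $c\sigma_x^2$. ∎

### B.3 Proof of Corollary 4.1

Use $\mathcal M^*$ for the given $G$, so that $\|f-v\|\le1/T$. Put $d=m^9G^2$. By (5), both $\|\hat v-v\|^2$ and $\lambda|\widehat{\mathcal M}|$ are at most $Cd$.

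OLS is a function of the averages $T^{-1}\sum_{t=p+1}^Tx(t-a)x(t-b)$ for $0\le a,b\le p$. Replacing $x$ by $y-\hat f$ changes each sum by at most $\|\hat f-f\|^2$ plus two terms $|\langle x',\hat f-f\rangle|$, where $x'$ is a shifted and truncated copy of $x$.

These $O(p^2)$ copies are sub-gaussian with the same proxy. So with probability $1-CT^{-10}$ they all satisfy (4), and $\|x\|\le C\sqrt T$. Then $|\langle x',\hat f-f\rangle|\le C\sqrt d\,\|\hat v-v\|+\|x\|/T\le Cd$. Hence each average changes by at most $Cd/T=o(1)$.

By Lemma F.1(b), the original averages are within $o(1)$ of $\gamma_\theta(a-b)$. The OLS map is uniformly Lipschitz near these values, because $s_\theta\ge c$. ∎

## C Proof of Theorem 4.2

### C.1 Upper Bound

Take real parts of the spaces in Lemma B.1 and restrict them to the observed times. This gives a family $\mathcal V$ of at most $\exp(Cm^4G)$ subspaces of $\mathbb R^T$, each of dimension at most $d=Cm^9G^2$. Some $V^*\in\mathcal V$ is within $1/T$ of $f$.

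Let $S_h$ be the symmetric matrix with $x^\top S_hx=\sum_{t\le T-h}x(t)x(t+h)$. Put $\tau=C_2(\sqrt T+m^{13/2}G^{3/2})$. Call $(\theta',V)\in\Theta\times\mathcal V$ *consistent* if
$$\big|y^\top QS_hQy-\operatorname{tr}(QS_hQ\,\Sigma_{\theta'})\big|\le\tau$$
for all $0\le h\le p$ and all $V'\in\mathcal V$, where $Q$ projects onto $(V+V')^\perp$. The estimator returns the parameter of any consistent pair, or an arbitrary value if there is none.

*The true pair is consistent.* Write $QS_hQ=S_h+E$. The matrix $E$ has rank at most $4d$ and norm at most $2$. Apply Lemma F.1(b) to each $S_h$ with $u$ a large constant, and to every possible $E$ with $u=Cm^4G$. With probability at least $0.9$, we have $\|x\|\le C\sqrt T$, and all the forms $x^\top QS_hQx$ are within $\tau/2$ of their means. When $V=V^*$ we have $\|Qf\|\le1/T$, so $(\theta,V^*)$ is consistent.

*Every consistent pair is accurate.* Let $(\hat\theta,\hat V)$ be consistent. Both pairs pass the test for the projection onto $(\hat V+V^*)^\perp$. Subtracting the two inequalities gives
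$$(T-h)\,|\gamma_{\hat\theta}(h)-\gamma_\theta(h)|\le2\tau+8d\,\|s_{\hat\theta}-s_\theta\|_\infty .$$
By (1), $T\|\hat\theta-\theta\|\le C\tau+Cd\|\hat\theta-\theta\|$. Since $d=o(T)$, we obtain $\|\hat\theta-\theta\|\le C\tau/T$.

### C.2 Lower Bound

Let $\theta_\epsilon$ be as in Lemma F.3. The term $c/T$ follows by comparing $\theta_0$ with $\theta_{c/\sqrt T}$ when $f=0$.

For the other term, cut $[T]$ into $n=\lceil T/G\rceil$ blocks of length at most $G$. Let $\Gamma=\bigoplus_j\Gamma_j$ be the matrix in Lemma F.3. Take $\nu_0,\nu_1$ from Lemma F.2, with
$$M=m,\qquad b=\frac1{16\sqrt G},\qquad\epsilon=\frac{c_1G^{3/2}}{m^2T},\qquad\text{so that}\quad\varpi=\frac{64c_1G^2}T.$$

Under hypothesis $\iota\in\{0,1\}$ the noise has parameter $\theta_{\iota\epsilon}$. Independently of the noise, and independently for each block $j$, draw $\vartheta_j\sim\nu_\iota$ and give $f$ the law $N(0,(\vartheta_j-\iota\epsilon)\Gamma_j)$ on that block. The expected number of nonzero blocks is at most $128c_1G$. For small $c_1$, Markov's inequality and Proposition 2.1(a) give $f\in\mathcal F_G$ with probability at least $0.98$.

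By Lemma F.3, replacing the noise covariance by $I+\iota\epsilon\Gamma$ costs at most $Cc_1$ in total variation. After this replacement the blocks of $y$ are independent. Block $j$ has density $\int p_\vartheta\,d\nu_\iota(\vartheta)$, where $p_\vartheta$ is the density of $N(0,I+\vartheta\Gamma_j)$.

Extend $p_\vartheta$ analytically to complex $|\vartheta|\le2b$. In the eigenbasis of $\Gamma_j$ it is a product of at most $G$ one-dimensional factors. The factor for an eigenvalue $\kappa\in[0,4]$ has $L^1$ norm
$$\Big(\frac{|1+\vartheta\kappa|}{\operatorname{Re}(1+\vartheta\kappa)}\Big)^{1/2}\le(1+1/G)^{1/4}.$$
Thus $\|p_\vartheta\|_1\le2$ on this disc. By Cauchy's estimate, for $\vartheta\in[0,b]$ the Taylor remainder after degree $m$ has $L^1$ norm at most $2^{1-m}$.

The first $m$ moments of $\nu_0$ and $\nu_1$ agree, so the two mixtures are within $2^{1-m}$ in total variation. Summing over blocks, the two laws of $y$ are within $0.1$. An estimator with error less than $\epsilon^2/4$ would distinguish them with advantage at least $0.7$, which is impossible. ∎

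## D Proof of Theorem 4.3(a)

### D.1 Setup

Define $f_{ij}$ and $x_{ij}$ in the same way as $y_{ij}$. Put $F(D)=\sum_{(i,j)\in D}|f_{ij}|^2$ and $q=\lfloor n/m\rfloor$. The convolution formula for $w_0$ gives
$$\|w_0\|_\infty\le1/q,\qquad\|w_0-w_0(\cdot-1)\|^2\le2/q^2,\qquad|\tilde w_0(\omega)|\le\min\{1,(2q|\omega|)^{-m}\}$$
for $|\omega|\le1/2$. Also $\|w_0\|\ge n^{-1/2}$. We record three consequences.

First, Parseval's identity gives $\sum_{ij}|x_{ij}|^2\le4m^2\|x\|^2$, and likewise for $f$.

Second, the autocorrelation of $w$ at lag $h$ is $1-O(h^2m^2/n)$. Hence $\mathbb E|x_{ij}|^2=s_\theta(j/n)+O(m^2/n)$.

Third, apply Theorem 2.1 with $W=n$. At most $K$ rows have a time block that meets $A$, and at most $K$ columns have $j/n$ within $2m/n$ of $B$. For a cell outside these rows and columns,
$$|f_{ij}|\le C2^{-m/2}\|f\|+\int|\tilde g(\omega)|\,|\tilde w(j/n-\omega)|\,d\omega\le\big(C2^{-m/2}+2\sqrt n\,2^{-m}\big)\|f\|\le1/T.$$
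So all but at most $1$ of the energy $F$ lies in $K$ rows and $K$ columns.

### D.2 High Probability Bound

Call a product set of cells *admissible* if each of its two sides either has at most $mK$ elements or omits at most $mK$. There are at most $\exp(Cm^2K)$ such sets. Put $c_j=\cos(2\pi hj/n)$ and $\Delta=C_3(m^3n+m^4K\sqrt n)$. We claim that with probability at least $0.9$, for every admissible $D$ and every $0\le h\le p$,
$$\Big|\sum_Dc_j\big(|y_{ij}|^2-s_\theta(j/n)-|f_{ij}|^2\big)\Big|\le\tfrac14F(D)+\Delta.\tag{6}$$

The bias contributes at most $Cm^2n$. The cross term between $f$ and $x$ is Gaussian with variance at most $Cm^2F(D)$. By a union bound it is at most $F(D)/4+Cm^4K$ in absolute value.

The form $\sum_Dc_j|x_{ij}|^2$ has norm at most $4m^2$ and rank at most $2|D|$. If $|D|\le mKn$, Lemma F.1(b) with $u=Cm^2K$ bounds its fluctuation by $Cm^4K\sqrt n$. For the whole grid, $u=m$ gives $Cm^3n$. Any other admissible set is the whole grid minus two disjoint admissible sets of the first kind. This proves (6).

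### D.3 Deterministic Bound

Assume (6). Let $D$ be the current set, which is admissible, and write $F=F(D)$. The fitting objective is at most $\frac54F+\Delta$ at $\theta$. It is therefore at most $\frac54F+2\Delta$ at the nearest net point, and hence at $\hat\theta$. So
$$\Big|\sum_Dc_j(s_{\hat\theta}-s_\theta)(j/n)\Big|\le3(F+\Delta).$$
Over the whole grid this sum equals $n^2(\gamma_{\hat\theta}(h)-\gamma_\theta(h))+O(1)$. The deleted cells contribute at most $CmKn\|\hat\theta-\theta\|$. The ratio $mK/n$ is small by hypothesis, so (1) gives
$$\|\hat\theta-\theta\|\le C(F+\Delta)/n^2.\tag{7}$$

Let $D'$ consist of $K$ rows of $D$, or of $K$ columns of $D$. By (6) with $h=0$ and (7), its residual sum differs from $F(D')$ by at most $F(D')/4+\Delta'$, where $\Delta'=2\Delta+F/100$.

Some such $D'$ has $F(D')\ge(F-1)/2$. The deleted set $D''$ of the same type has at least as large a residual sum. Therefore
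$$\tfrac54F(D'')+\Delta'\ge\tfrac38(F-1)-\Delta',$$
which gives $F(D'')\ge F/4-4\Delta$. Each round thus replaces $F$ by at most $\frac34F+4\Delta$.

Initially $F\le4m^2T^3$, so after $m$ rounds $F\le17\Delta$. Now (7) gives $\|\hat\theta-\theta\|\le C(m^3/n+m^8G/n^{3/2})$. ∎

## E Proof of Theorem 4.3(b)

Suppose such an estimator exists, and put $\chi=\min(\zeta,1)/10$. We solve planted clique on $v$ vertices with clique size $k=\lceil v^{1/2-\chi}\rceil$. Set
$$n=\lfloor v/2\rfloor,\qquad T=n^2,\qquad a=n^{-\chi}.$$
Then $k\asymp a\sqrt n$, $G\le n$ and $G/k\to\infty$. Implied constants may depend on $\chi$.

Let $Z,Z'$ denote independent $n\times n$ standard Gaussian matrices. Fix $k_1,k_2\in[k/3,k]$. A *biclique* $P$ is the indicator matrix of a product of $k_1$ rows and $k_2$ columns. All estimates below are uniform in $k_1$ and $k_2$.

**Step 1: From a Gaussian matrix to a time series.** The $n\times n$ tridiagonal matrix with entries $(1,2,1)$ has eigenvalues $\kappa_j\in[0,4]$ and orthonormal eigenvectors $b_j(t)\propto\sin(\pi jt/(n+1))$. Suppose we are given $Z+\mu$, with unknown means $\mu_{ij}\in[0,1]$. We produce independent variables $u_{ij}\sim N(0,1+a\kappa_j\mu_{ij})$, up to total variation $o(1)$.

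Let $\varphi$ be the standard normal density, $H_l$ the monic Hermite polynomials, and $q_l=H_{2l}/(2^ll!)$. Then $\|q_l\|_{L^2(\varphi)}\le1$, and for $|\vartheta|<1$ the density of $N(0,1+\vartheta)$ is $\varphi\sum_l\vartheta^lq_l$. For an input entry $z$ in column $j$, consider the signed density
$$u\mapsto\varphi(u)\Big[1+\sum_{l=1}^{\lceil3/\chi\rceil}(a\kappa_j)^lH_l(z)\,q_l(u)\Big].$$
It integrates to one. Since $\mathbb EH_l(z)=\mu_{ij}^l$, its average over $z$ is within $O(n^{-3})$ of the target density in $L^1$.

The bracket lies in $[0,2]$ when $|u|,|z|\le\log n$. The complementary region contributes $n^{-\omega(1)}$, by Gaussian tail bounds. So we clip the bracket to $[0,2]$ and use at most $n$ rounds of rejection sampling from $\varphi$. Over all $n^2$ entries the error is $o(1)$.

Output the series $y$ whose $i$th block of length $n$ is $\sum_ju_{ij}b_j$.

Now suppose that $\mu_{ij}=\epsilon/a+\mu'_{ij}$ with $0\le\epsilon=o(T^{-1/4})$, where $\mu'\ge0$ has at most $G/4$ nonzero rows and at most $G/4$ nonzero columns. The target law of $y$ is then that of $x+f$. Here $x\sim N(0,I+\epsilon\Gamma)$, and the independent signal $f$ has coefficients $N(0,a\kappa_j\mu'_{ij})$. By Proposition 2.1(b), $f\in\mathcal F_G$ with probability $1-o(1)$. By Lemma F.3, the law of $x$ is within $o(1)$ of the AR law with parameter $\theta_\epsilon$.

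**Step 2: Two priors that the estimator separates.** Take $\nu_0,\nu_1$ from Lemma F.2 with $M=\lceil25/\chi\rceil$, $b=a^2$ and $\epsilon_0=n^{-6}$ in place of $\epsilon$. Thus $\varpi=4\epsilon_0M^2/a^2$. Put $J=\lfloor G/(8k\varpi)\rfloor\le n^7$. For $\iota\in\{0,1\}$ let
$$X^\iota=Z+\sum_{l\le J}\xi_lP_l=Z+\iota\epsilon_0\sum_lP_l+\sum_l(\xi_l-\iota\epsilon_0)P_l,$$
where the $\xi_l\sim\nu_\iota$ and the uniformly random bicliques $P_l$ are all independent.

The mean of $\epsilon_0\sum_lP_l$ is the constant matrix with entries $\epsilon/a$, where
$$\epsilon=\frac{a\epsilon_0Jk_1k_2}{n^2}\asymp\frac{Ga^4}{n^{3/2}}=G\,T^{-3/4-2\chi}=o(T^{-1/4}).$$
Its expected squared Frobenius distance from this mean is at most $\epsilon_0^2Jk^2=o(1)$. Because $Z$ is present, replacing it by its mean costs $o(1)$ in total variation.

The last sum in $X^\iota$ is nonnegative. By a Chernoff bound it has at most $G/(4k)$ nonzero terms, with probability $1-o(1)$. The expected number of nonzero terms that cover a given entry is at most $Gk/n^2\le n^{-1/2}$. So with probability $1-o(1)$ no entry is covered five times, and all means are at most $1$.

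Step 1 therefore turns $X^\iota$, up to total variation $o(1)$, into a valid instance with $\alpha_1=\iota\epsilon$. The assumed error is $o(\epsilon^2)$, since $4\chi<\zeta$. Thresholding $\hat\alpha_1$ at $\epsilon/2$ gives a polynomial-time test $\mathcal D$ with
$$\mathbb E\mathcal D(X^1)-\mathbb E\mathcal D(X^0)\ge1/2.$$

**Step 3: Isolating one biclique.** Consider the following procedure on an input matrix $X$.

1. Permute the rows and the columns at random, and choose $l$ uniformly from $[J]$.
2. Add $l-1$ random bicliques with weights drawn from $\nu_1$, and $J-l$ with weights drawn from $\nu_0$.
3. Apply $\mathcal D$.

Let $D(X)\in[0,1]$ be its acceptance probability. Telescoping over $l$ shows that, for every fixed biclique $P$,
$$\int\mathbb E\,D(Z+\xi P)\,d(\nu_1-\nu_0)(\xi)\ge\frac1{2J}\ge n^{-8}.\tag{8}$$

**Step 4: Removing the low degrees.** Let $U_\rho D(X)=\mathbb E_{Z'}D(\rho X+\sqrt{1-\rho^2}\,Z')$, and define
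$$H(X)=\int U_{\xi/a}D(X)\,d(\nu_1-\nu_0)(\xi)\in[-1,1].$$
By (8), $\mathbb EH(Z+aP)\ge n^{-8}$. Hence $H(Z+aP)\ge n^{-8}/2$ with probability at least $n^{-8}/2$.

The map $D\mapsto H$ multiplies the Hermite component of degree $j$ by $\int(\xi/a)^j\,d(\nu_1-\nu_0)$. This multiplier is zero for $j\le M$, and at most $a^j$ in absolute value otherwise. Therefore
$$\mathbb EH(Z)^2\le a^{2M}\le n^{-50}.$$

By sampling, we can estimate $H(X)$ within $n^{-8}/8$ in polynomial time, with failure probability $2^{-n}$. Accept if the estimate is at least $n^{-8}/4$, and let $A(X)$ be the acceptance probability. The last two bounds and Markov's inequality give
$$\mathbb EA(Z+aP)\ge n^{-9}\quad\text{for every }P,\qquad\mathbb EA(Z)\le n^{-30}.$$

**Step 5: Amplification.** Given $X$, run the test of Step 4 on $n^{20}$ matrices $X/2+(\sqrt3/2)Z'$, each with fresh randomness. Accept if any run accepts. If $X=Z$, this happens with probability at most $n^{-10}$.

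If $X=Z+2aP$, then given $Z$ each run accepts with probability $U_{1/2}A_P(Z)$, where $A_P=A(\cdot+aP)$. By Lemma F.1(c) and $0\le A_P\le1$,
$$\mathbb E\big[1/U_{1/2}A_P(Z)\big]\le(\mathbb EA_P(Z))^{-2}\le n^{18}.$$
So $U_{1/2}A_P(Z)\ge n^{-19}$ with probability at least $1-1/n$. The test therefore accepts with probability $1-o(1)$.

**Step 6: From a graph to a Gaussian matrix.** Take the adjacency matrix between two fixed disjoint sets of $n$ vertices. Replace each $1$ by a draw from $N(2a,1)$. Replace each $0$ by a draw from the density proportional to $(2\varphi(z)-\varphi(z-2a))_+$, using rejection sampling. The discarded negative part has mass $n^{-\omega(1)}$.

Up to total variation $o(1)$, the result is $Z$ if there is no planted clique, and $Z+2aP$ if there is one. In the second case the side lengths of $P$ lie in $[k/3,k]$ with probability $1-o(1)$. Run Step 5 for each of the at most $n$ pairs $(k_1,k_2)$, and accept if any run does. Both error probabilities tend to zero, contradicting Assumption 4.1. ∎

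## F Helper Lemmas

**Lemma F.1 (Standard inequalities).** Let $u>0$.

(a) Let $x$ be a sub-gaussian vector with proxy $\sigma_x^2$, and $P$ an orthogonal projection of real rank $r$. Then $\|Px\|^2\le C\sigma_x^2(r+u)$ with probability at least $1-e^{-u}$; see [1, Appendix H].

(b) Let $x$ satisfy Assumption 2.1, and let $M$ be symmetric of rank at most $r$. Then $|x^\top Mx-\operatorname{tr}(M\Sigma_\theta)|\le C\|M\|_{\rm op}(\sqrt{ru}+u)$ with probability at least $1-2e^{-u}$ [19].

(c) For $F\ge0$ on Gaussian space, $\mathbb E[1/U_{1/2}F]\le(\mathbb E\sqrt F)^{-2}$. This is reverse hypercontractivity [20] with exponents $1/2$ and $-1$.

**Lemma F.2 (Moment matching).** Let $M\ge1$ and $\epsilon,b>0$, with $\varpi:=4\epsilon M^2/b\le1$. There are explicit probability measures $\nu_0,\nu_1$, each with at most $M+1$ atoms, whose first $M$ moments agree. The measure $\nu_\iota$ is supported on $[\iota\epsilon,b]$ and has mass at least $1-\varpi$ at $\iota\epsilon$.

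*Proof.* Use the nodes $t_l=bl^2/M^2$ for $0\le l\le M$. Let $\ell_l$ be the $l$th Lagrange basis polynomial evaluated at $\epsilon$. Since $\epsilon<t_1$, we have $\ell_0\ge0$, and for $l\ge1$,
$$|\ell_l|\le\frac\epsilon{t_l}\prod_{1\le j\le M,\ j\ne l}\frac{j^2}{|j^2-l^2|}=\frac\epsilon{t_l}\cdot\frac{2\,(M!)^2}{(M-l)!\,(M+l)!}\le\frac{2\epsilon M^2}{bl^2}.$$
So $\sum_{l\ge1}|\ell_l|\le\varpi$. The measures $\sum_l(\ell_l)_+\delta_{t_l}$ and $\delta_\epsilon+\sum_l(\ell_l)_-\delta_{t_l}$ agree on polynomials of degree at most $M$. Divide both by their common mass, which is at least $1$. ∎

**Lemma F.3 (Block approximation).** Cut $[T]$ into $n$ intervals. Let $\Gamma$ be the corresponding block-diagonal matrix whose blocks are tridiagonal with entries $(1,2,1)$, so that $0\preceq\Gamma\preceq4I$. For $0\le\epsilon\le c$, let $\theta_\epsilon\in\Theta$ have $\alpha=(\epsilon,0,\dots,0)$ and $\sigma^2=(1+2\epsilon)(1-\epsilon^2)$. Then
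$$\mathrm{TV}\big(N(0,\Sigma_{\theta_\epsilon}),\,N(0,I+\epsilon\Gamma)\big)\le C\big(\epsilon\sqrt n+\epsilon^2\sqrt T\big).$$

*Proof.* The entries of $\Sigma_{\theta_\epsilon}$ are $(1+2\epsilon)\epsilon^{|s-t|}$. The two covariance matrices therefore differ by at most $C(\epsilon\sqrt n+\epsilon^2\sqrt T)$ in Frobenius norm. Both have spectrum in $[1/2,2]$. The Gaussian relative entropy formula and Pinsker's inequality give the claim. ∎
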